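\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\card}{card}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cV}{\mathcal V}

\title{Sharp Quadratic Lower Bounds for Sign-Only Flip Methods in Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

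\begin{abstract}
Cyclic scanning solves the absolute value equation $Ax-|x|=b$ in at most $n(n+1)/2$ flips when $\rho(|A^{-1}|)<1/2$, and it uses only the signs of its candidate solutions. We prove that no deterministic rule restricted to these signs has a smaller worst-case count, whatever memory it uses. With up to $m$ flips per update, the exact optimum is $\sum_{r=1}^n\lceil r/m\rceil$ updates. For randomized sign-only rules, the optimal expected flip count lies between $n(n+7)/16$ and $n(n+3)/4$. The quadratic order persists when $A$ is known and only $b$ is hidden. For every even $n\ge8$, we give one matrix, a rank-two perturbation of a multiple of the identity, on which every randomized rule needs $\Omega(n^2)$ expected operations for some $b$. Here all candidate signs are free, and an operation is a flip or the evaluation of one candidate entry to a prescribed finite relative accuracy. On a fixed rank-one perturbation, $\Omega(n^2)$ inspections of single signs are necessary even if flips are free. All lower bounds hold for symmetric positive definite integer matrices with arbitrarily small inverse norms and condition number arbitrarily close to one. On the same instances, the Gauss--Southwell rule makes at most $n$ flips.
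\end{abstract}
\noindent\textbf{Keywords:} absolute value equation; sign-only rule; cyclic scanning; principal pivoting; query complexity; quadratic lower bound.

\section{Introduction}\label{sec:intro}
Given a nonsingular $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for $x$ such that
\begin{equation}\label{eq:ave}
 Ax-|x|=b.
\end{equation}
The problem is NP-hard in general and is a reformulation of the linear complementarity problem (LCP) \cite{mang,mame}. A sign-flip method guesses a signature $z\in\{-1,1\}^n$, computes the candidate $x(z)=(A-\Diag(z))^{-1}b$, and changes signs until no coordinate has a mismatch $z_ix_i(z)<0$.

Chen and Xia \cite{cx} analyzed several rules for choosing the signs to change. Their Gauss--Southwell and steepest rules compare magnitudes and need $\mathcal O(n)$ flips under fixed inverse-norm margins. They later extended the Gauss--Southwell bound to $\|A^{-1}\|_\infty\le r$ for every fixed $r<1$ \cite{cx2}. A second group of rules looks only at which coordinates are mismatched. It contains Rohn's least-index rule \cite{rohn}, which they showed to be exponential even for arbitrarily small inverse norms. It also contains cyclic scanning and randomized $m$-flipping. Using the certificates of Radons \cite{radons} and Radons--Rump \cite{rr}, they proved that under $\rho(|A^{-1}|)<1/2$ the former needs at most $n(n+1)/2$ flips and $n^2$ inspections, and the latter $\mathcal O(n^2/m)$ expected updates.

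Thus adding a pointer to the least-index rule lowers the count from exponential to quadratic. One may hope that more memory, or better randomization, lowers it to linear, as magnitudes do. The lower bounds in \cite{cx} that cover all rules are only linear, and on K-matrix LCPs every simple principal pivot rule is indeed linear \cite{ffgl}. We show that no such improvement is possible here.

Our results are the following.
\begin{itemize}
\item Under $\rho(|A^{-1}|)<1/2$, the best deterministic sign-only rule with at most $m$ flips per update needs exactly $\sum_{r=1}^n\lceil r/m\rceil$ updates in the worst case. In particular, cyclic scanning is exactly optimal for $m=1$.
\item Randomization saves only a constant factor. Scanning in a random order takes at most $n(n+3)/4$ expected flips on this class, and every sign-only rule needs at least $n(n+7)/16$.
\item For even $n\ge 8$, one explicit matrix forces $\Omega(n^2)$ expected operations from every rule that knows the matrix and learns about $b$ only from candidate signs and from candidate entries of finite relative accuracy. A rule that makes $o(n^2)$ flips must therefore evaluate $\Omega(n^2)$ entries. This is the order of the number that Gauss--Southwell selection uses.
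\item For $A=aI+\one\one^T$ with an integer $a\ge 40n$, any algorithm that inspects at most $n^2/32$ candidate signs, at arbitrary signatures, finds the solution signature with worst-case probability at most $e^{-n/20}$.
\end{itemize}

The closest earlier lower bounds come from pivoting theory. Mismatch sets define a unique sink orientation of the cube \cite{sw}. For abstract orientations, Schurr and Szab\'o \cite{ss} proved an almost quadratic bound on vertex evaluations, recently raised to almost cubic \cite{cubic} and superpolynomial \cite{superpoly} bounds. These cannot hold on our class, where $n+1$ candidate solves suffice \cite{rr}. Even a linear abstract bound can disappear when the orientation must come from an LCP: Weber and Widmer \cite{ww} showed that Matou\v sek-type orientations need $n$ evaluations, whereas the realizable ones need only $\mathcal O(\log^2n)$. Other results restrict the rule. The random-edge rule is quadratic on the Klee--Minty cube \cite{bp}, and deterministic index-based simplex rules with few memory states are superpolynomial \cite{dlmm}. Our bounds limit neither memory nor computation.

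Our instances hide an ordering of the coordinates and respond only to the first incorrect ones. This device is familiar from the LeadingOnes problem in black-box optimization \cite{lw,aaddlm}, and geometrically graded data already appear in the exponential example of \cite{cx}. The work here is to make the decisive coordinates indistinguishable from the others in the full sign vector of a well-conditioned AVE. When the matrix is known, we do so by hiding them in pairs.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:graded} constructs the instances. Sections~\ref{sec:det}, \ref{sec:rand} and \ref{sec:insp} treat deterministic rules, randomized rules and inspections. Section~\ref{sec:scope} compares the bounds and transfers one of them to pivoting methods. Section~\ref{sec:conclusion} concludes.

\section{Basic definitions and preliminaries}\label{sec:prelim}

\subsection{Notation and signatures}
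Let $[n]=\{1,\ldots,n\}$, let $\one$ be the all-ones vector, and let $\one_W$ be the indicator vector of $W\subseteq[n]$. The spectral radius is $\rho$. Absolute values and $\sgn$ act componentwise, with $\sgn(0)=1$. For a signature $z$, put $Z=\Diag(z)$ and
\[
 H(z)=(A-Z)^{-1},\qquad x(z)=H(z)b,\qquad \cV_z=\{i\in[n]:z_ix_i(z)<0\}.
\]
These inverses exist when $\rho(|A^{-1}|)<1$. If the mismatch set $\cV_z$ is empty, then $z$ is \emph{compatible} and $x(z)$ solves \eqref{eq:ave}. We write $d=A^{-1}b$ and call $z^{(0)}=\sgn(d)$ the \emph{natural initialization}.

\subsection{Sign-only rules and counting conventions}
An \emph{update} reverses the signs in a set $S$ and counts as $\card(S)$ \emph{flips}.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Sign-only rule with batch limit $m$:} the rule is told $\cV_z$ at every signature it visits. It chooses $S\subseteq[n]$ with $1\le\card(S)\le m$ as an arbitrary function of the signatures and mismatch sets seen so far and, if it is randomized, of its random bits.
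\end{minipage}}
\end{center}

We count until the first compatible signature is reached, and the count is infinite if none is reached. Our lower bounds allow the rule to flip matched coordinates. The rules in our upper bounds flip only mismatches. In the lower-bound instances no candidate has a zero entry, so being told $\cV_z$ is the same as being told $\sgn(x(z))$.

Least-index selection, cyclic scanning, randomized $m$-flipping and full flipping are all sign-only. Recall that cyclic scanning runs repeatedly through the coordinates in a fixed order and flips each one that is mismatched when it is reached.

\subsection{Sign certificates}
The upper bounds rest on the following consequence of signed elimination \cite{radons,rr}, in the form used in \cite[Section 5]{cx}. We include its short proof.

\begin{lemma}[Certificate sequence]\label{lem:cert}
Let $\rho(|A^{-1}|)<1/2$. There are distinct indices $i_1,\ldots,i_q$ and signs $\varepsilon_1,\ldots,\varepsilon_q$, with $0\le q\le n$, such that:
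\begin{itemize}
\item[(i)] if $k\le q$ and $z_{i_h}=\varepsilon_h$ for all $h<k$, then $\varepsilon_kx_{i_k}(z)>0$;
\item[(ii)] if $z_{i_h}=\varepsilon_h$ for all $h\le q$, then $z$ is compatible;
\item[(iii)] if $q\ge1$, then $\varepsilon_1=\sgn(d_{i_1})$.
\end{itemize}
\end{lemma}

\begin{proof}
The candidates solve $x=d+CZx$ with $C=A^{-1}$. After a positive diagonal scaling, which preserves all signs, we may assume $\|C\|_\infty<1/2$. We use induction on $n$ for all systems of this form. If $d=0$, every candidate vanishes and we take $q=0$. Otherwise let $i=i_1$ maximize $|d_i|$ and let $\varepsilon_1=\sgn(d_i)$. Then
\[
 \|x(z)-d\|_\infty\le\frac{\|C\|_\infty}{1-\|C\|_\infty}\|d\|_\infty<|d_i|,
\]
so $\varepsilon_1x_i(z)>0$ for every $z$. Fix $z_i=\varepsilon_1$ and eliminate $x_i$. The reduced system has the same form, with entries $c_{jl}+\varepsilon_1c_{ji}c_{il}/(1-\varepsilon_1c_{ii})$. Since $\sum_{l\ne i}|c_{il}|\le1-|c_{ii}|$, no absolute row sum increases. The induction hypothesis supplies the remaining certificates.
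\end{proof}

We say that certificate $k$ \emph{holds} if $z_{i_k}=\varepsilon_k$. Once the first $k$ certificates hold, their coordinates are matched by (i). A rule that flips only mismatches never changes them again.

\section{Graded solutions: Construction and sign patterns}\label{sec:graded}
All our lower bounds use matrices of the form
\begin{equation}\label{eq:matrix}
 A=aI+B,\qquad B=B^T\in\mathbb Z^{n\times n},\qquad |B_{ij}|\le2,\qquad a\in\mathbb Z,\quad a\ge40n.
\end{equation}
The eigenvalues of $A$ lie in $[a-2n,a+2n]$, and $\|A^{-1}\|_1=\|A^{-1}\|_\infty\le1/(a-2n)$. Increasing $a$ therefore makes both inverse norms arbitrarily small and the condition number arbitrarily close to one. These norms are always below $1/5$. By \cite[Section 4.2]{cx}, the Gauss--Southwell and steepest rules then flip each initially incorrect sign once and flip nothing else. Hence they make at most $n$ flips on every instance constructed below.

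\subsection{The first incorrect block}
\begin{lemma}[Resolvent estimate]\label{lem:resolvent}
Under \eqref{eq:matrix}, for every signature $z$ and also for $z=0$,
\[
 \|H(z)\|_\infty\le\frac1{37},\qquad |a^2H(z)_{ij}+B_{ij}|\le\frac14\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
The entries of $G=B-Z$ have modulus at most $3$, and $H(z)=\sum_{l\ge0}(-G)^l/a^{l+1}$. Thus $\|H(z)\|_\infty\le1/(a-3n)\le1/37$. The entries of $G^l$ have modulus at most $3(3n)^{l-1}$. For $i\ne j$ it follows that
\[
 |a^2H(z)_{ij}+B_{ij}|\le3\sum_{l\ge2}\left(\frac{3n}a\right)^{l-1}\le\frac9{37}<\frac14.\qedhere
\]
\end{proof}

Take an ordered partition $P_1,\ldots,P_L$ of $[n]$ into blocks of size one or two. Write $R_k=P_k\cup\cdots\cup P_L$ and $R_{L+1}=\varnothing$, and assume that
\begin{equation}\label{eq:nonzero}
 (B\one_W)_j\ne0\qquad\text{whenever }\varnothing\ne W\subseteq P_k\text{ and }j\in R_{k+1}.
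\end{equation}
Given a signature $\sigma$ and $0<\delta\le1/(4a^2)$, define a \emph{graded instance} by
\[
 x^*_i=\sigma_i\delta^k\quad(i\in P_k),\qquad b=Ax^*-|x^*|.
\]
Then $x(\sigma)=x^*$. If $1/\delta$ is an integer, each entry of $b$ has $\mathcal O(n\log(1/\delta))$ bits.

Call $z_i$ \emph{incorrect} if $z_i\ne\sigma_i$. The \emph{level} of a signature $z\ne\sigma$ is the least $k$ for which $P_k$ contains an incorrect coordinate. Let $W(z)$ be the set of incorrect coordinates in this block. Let $x^{[k]}$ agree with $x^*$ outside $R_{k+1}$ and vanish on $R_{k+1}$. The \emph{truncated candidate} at a signature of level $k$ is
\begin{equation}\label{eq:xhat}
 \widehat x(z)=x^{[k]}-2\delta^kH(z)\one_{W(z)}.
\end{equation}
For fixed $A$ and $\delta$, it depends only on $z$, the first $k$ blocks and their signs.

\begin{lemma}[Candidates of a graded instance]\label{lem:graded}
Let $z$ have level $k$. Then $x(z)$ has no zero entry, and
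\begin{equation}\label{eq:signs}
 \sgn(x_j(z))=\begin{cases}\sigma_j,&j\notin R_{k+1},\\ \sgn\big((B\one_{W(z)})_j\big),&j\in R_{k+1}.\end{cases}
\end{equation}
In particular, $\sigma$ is the only compatible signature. Moreover,
\begin{equation}\label{eq:relative}
 |\widehat x_j(z)-x_j(z)|\le4a^2\delta\,|x_j(z)|\qquad(j\in[n]).
\end{equation}
The vector $\sgn(d)$ is given by the right-hand side of \eqref{eq:signs} with $k=1$ and with $P_1$ in place of $W(z)$.
\end{lemma}

\begin{proof}
Let $u$ agree with $|x^*|$ on the incorrect coordinates and vanish elsewhere. Since $(A-Z)(x(z)-x^*)=Zx^*-|x^*|=-2u$, we have $x(z)=x^*-2H(z)u$. Both $x^*-x^{[k]}$ and $u-\delta^k\one_{W(z)}$ have infinity norm at most $\delta^{k+1}$. Lemma~\ref{lem:resolvent} gives
\begin{equation}\label{eq:tail}
 \|x(z)-\widehat x(z)\|_\infty\le2\delta^{k+1}.
\end{equation}
If $j\notin R_{k+1}$, then $\sigma_j\widehat x_j(z)\ge(1-2/37)\delta^k$. If $j\in R_{k+1}$, then $j\notin W(z)$ and $\card(W(z))\le2$, so
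\[
 \widehat x_j(z)=\frac{2\delta^k}{a^2}\big((B\one_{W(z)})_j+\theta_j\big),\qquad|\theta_j|\le\frac12.
\]
Here $(B\one_{W(z)})_j$ is a nonzero integer. In both cases $\widehat x_j(z)$ has the sign stated in \eqref{eq:signs} and modulus at least $\delta^k/a^2$. By \eqref{eq:tail},
\[
 |x_j(z)-\widehat x_j(z)|\le2a^2\delta\,|\widehat x_j(z)|\le\tfrac12|\widehat x_j(z)|,
\]
which proves \eqref{eq:signs} and \eqref{eq:relative}. The coordinates of $W(z)$ are mismatched, so $z$ is not compatible.

Finally, $d=x^*-H(0)|x^*|$ differs from $x^{[1]}-\delta H(0)\one_{P_1}$ by less than $2\delta^2$ in each entry. By the same computation, the latter vector has the stated signs and entries of modulus at least $\delta/(2a^2)\ge2\delta^2$.
\end{proof}

\subsection{Realizing an arbitrary sign table}
A \emph{sign table} consists of an ordering $i_1,\ldots,i_n$ of $[n]$ and, for each $k$, a vector $s^{(k)}$ of signs indexed by $R_k=\{i_k,\ldots,i_n\}$. Put $\sigma_{i_k}=s^{(k)}_{i_k}$. Let $\pi^{(k)}$ be the signature that equals $s^{(k)}$ on $R_k$ and $\sigma$ elsewhere. Note that $\pi^{(k)}$ can be written down before deciding which element of $R_k$ is $i_k$.

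\begin{corollary}[Table instances]\label{cor:table}
For every sign table and every integer $a\ge40n$, there is a graded instance with blocks $P_k=\{i_k\}$ such that $\sgn(x(z))=\pi^{(k)}$ at each signature of level $k$, and $\sgn(d)=\pi^{(1)}$. The entries of $b$ are rational and have $\mathcal O(n\log a)$ bits.
\end{corollary}

\begin{proof}
Set $B_{ii}=0$ and $B_{j,i_k}=B_{i_k,j}=s^{(k)}_j$ for $j\in R_{k+1}$. Apply Lemma~\ref{lem:graded} with $\delta=1/(4a^2)$.
\end{proof}

\section{Deterministic sign-only rules and their exact bounds}\label{sec:det}
Lemma~\ref{lem:cert} guarantees that some current mismatch can be corrected permanently, but it does not identify that mismatch from the signs. Algorithm~\ref{alg:batch} tries all of them. Corollary~\ref{cor:table} lets an adversary place the useful one last.

\begin{algorithm}[h]
\caption{Batched mismatch scan}\label{alg:batch}
\begin{algorithmic}[1]
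\REQUIRE A signature $z$ and a batch limit $m$.
\WHILE{$\cV_z\ne\varnothing$}
\STATE Start a new round with $U=\cV_z$.
\WHILE{$U\ne\varnothing$}
\STATE Let $S$ contain the $\min\{m,\card(U)\}$ smallest indices in $U$.
\STATE Reverse $z_S$, recompute $\cV_z$, and replace $U$ by $(U\setminus S)\cap\cV_z$.
\ENDWHILE
\ENDWHILE
\RETURN $x(z)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact deterministic complexity]\label{thm:det}
Let $m\in[n]$ and $T(n,m)=\sum_{r=1}^n\lceil r/m\rceil$, with $T(0,m)=0$.
\begin{itemize}
\item[(i)] If $\rho(|A^{-1}|)<1/2$, Algorithm~\ref{alg:batch} makes at most $T(n,m)$ updates from any initial signature.
\item[(ii)] For every integer $a\ge40n$, every deterministic sign-only rule with batch limit $m$, and every prescribed initial signature, there is a table instance on which the rule makes at least $T(n,m)$ updates.
\end{itemize}
For natural initialization, both statements hold with $T(n-1,m)$ in place of $T(n,m)$.
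\end{theorem}

\begin{proof}
(i) Suppose that the first $k-1$ certificates hold at the start of a round. A round starts only at an incompatible signature, so $k\le q$. The certified coordinates are matched, and hence $\card(U)\le n-k+1$. Each update of the round except the last removes at least $m$ elements from $U$. The round therefore has at most $\lceil(n-k+1)/m\rceil$ updates. If certificate $k$ fails at the start, its coordinate remains mismatched, and so remains in $U$, until it is flipped. Thus the first $k$ certificates hold after the round. Summing over $k$ gives $T(n,m)$. Under natural initialization the first certificate already holds by Lemma~\ref{lem:cert}(iii), and the term $k=1$ is absent.

(ii) We run the rule and build a sign table in $n$ phases. Phase $k$ starts at a signature $y$ whose mismatch set has not yet been reported. For $k=1$ this is the initial signature. At this point $i_h$ and $s^{(h)}$ are fixed for $h<k$, and so is the set $R_k$. Define
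\[
 s^{(k)}_j=-y_j\qquad(j\in R_k).
\]
At a signature $z$ of this phase, report the candidate signs $\pi^{(h)}$, where $h<k$ is least with $z_{i_h}\ne\sigma_{i_h}$. If there is no such $h$, report $\pi^{(k)}$.

The phase ends with the first update after which every coordinate of $R_k$ has been flipped at least once during the phase. Choose $i_k\in R_k$ among the coordinates whose first flip of the phase occurs in that update. The signature produced by this update belongs to the next phase. If a phase never ends, choose as $i_k$ a coordinate of $R_k$ that is never flipped in it, and complete the table arbitrarily.

Consider the instance of this table. Every signature $z$ of phase $k$ satisfies $z_{i_k}=y_{i_k}=-\sigma_{i_k}$. It is therefore incompatible and has level at most $k$. By Corollary~\ref{cor:table}, the reported signs are the true signs of $x(z)$. The deterministic rule consequently follows the same trajectory on this fixed instance. If some phase never ends, its count is infinite. Otherwise phase $k$ has at least $\lceil(n-k+1)/m\rceil$ updates, and the total is at least $T(n,m)$.

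For natural initialization, fix $i_1=1$ and $s^{(1)}=\one$ beforehand. Then $\sgn(d)=\one$ for every completion of the table. Starting with phase $2$ at $y=\one$ gives $T(n-1,m)$.
\end{proof}

Since $T(n,1)=n(n+1)/2$, no deterministic sign-only rule improves the cyclic scanning bound of \cite{cx} by even one flip. Since $T(n,n)=n$, the full-flip bound of $n$ updates from \cite{rr} is optimal in the same sense.

\begin{example}\label{ex:cyclic}
Against cyclic scanning in the order $1,\ldots,n$, started at $\one$, the proof produces
\[
 B_{ij}=(-1)^{n+1-\max\{i,j\}}\quad(i\ne j),\qquad x^*_i=(-\delta)^{n+1-i}.
\]
Sweep $k$ changes each of the signs $1,\ldots,n-k+1$ to $(-1)^k$, for a total of $n(n+1)/2$ flips. The Gauss--Southwell rule makes $\lceil n/2\rceil$ flips.
\end{example}

\section{Randomized rules and their quadratic bounds}\label{sec:rand}
The preceding adversary depends on the choices of the rule. For randomized rules we draw the instance in advance from a finite family. By Yao's averaging argument \cite{yao}, it suffices to bound the mean cost of each deterministic rule, and we may assume that this rule terminates on the whole family. When counting flips we may also take $m=1$, because a batch can be executed one flip at a time while ignoring the intermediate replies.

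We shall also allow access to magnitudes.
\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Pricing with accuracy $2^{-p}$:} the rule names a signature $z$ that it has visited and an index $j$. It receives a number within $2^{-p}|x_j(z)|$ of $x_j(z)$. The worst case includes the choice of this number.
\end{minipage}}
\end{center}
An \emph{operation} is one flip or one pricing, so it involves exactly one coordinate. Mismatch sets remain free. Let $z^{(t)}$ be the signature after $t$ operations.

\subsection{Splitting a trajectory into stages}
On a graded instance, put $\tau_0=0$ and
\[
 \tau_k=\min\{t\ge\tau_{k-1}: z^{(t)}_i=\sigma_i\text{ for some }i\in P_k\}\qquad(1\le k\le L).
\]
Stage $k$ has length $\tau_k-\tau_{k-1}$, which may be zero.

\begin{lemma}[Dependence on the first blocks]\label{lem:stages}
Consider graded instances indexed by $(\omega_1,\ldots,\omega_L)$. Suppose that $\omega_1,\ldots,\omega_k$ determine the first $k$ blocks, their signs, and all replies at signatures of level at most $k$. Suppose also that $z^{(0)}$ depends at most on $\omega_1$. Then, for a deterministic rule and $k\ge1$, the time $\tau_k$ and the run up to the arrival at $z^{(\tau_k)}$ depend only on $\omega_1,\ldots,\omega_k$. The run has at least $\tau_L$ operations.
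\end{lemma}

\begin{proof}
If $t<\tau_k$, then $\tau_{h-1}\le t<\tau_h$ for some $h\le k$. Thus $z^{(t)}$ is incorrect on all of $P_h$. It is incompatible and has level at most $k$. Operation $t+1$ is chosen from replies at $z^{(0)},\ldots,z^{(t)}$, so induction on $t$ proves the first assertion. Taking $k=L$ proves the second.
\end{proof}

\subsection{The gain from randomization}
\begin{theorem}[Randomized flip bounds]\label{thm:rand}
Fix an initial signature.
\begin{itemize}
\item[(i)] If $\rho(|A^{-1}|)<1/2$, cyclic scanning in an order drawn once, uniformly at random, makes at most $n(n+3)/4$ flips in expectation.
\item[(ii)] For every integer $a\ge40n$ and every randomized sign-only rule, there is a table instance on which the expected number of flips is at least $n(n+7)/16$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take the certificates of Lemma~\ref{lem:cert}. Cut the scan into consecutive segments, where segment $k$ ends at the next visit to $i_k$. By induction, the first $k$ certificates hold after segment $k$. Within that segment no coordinate is visited twice, and $i_1,\ldots,i_{k-1}$ are not flipped. A coordinate $j\notin\{i_1,\ldots,i_k\}$ is visited exactly when it lies between $i_{k-1}$ and $i_k$ in the cyclic order, or before $i_1$ if $k=1$. This has probability $1/2$. The expected count is at most $\sum_{k=1}^n\big(1+(n-k)/2\big)=n(n+3)/4$.

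(ii) For $k=1,\ldots,n$, draw $s^{(k)}\in\{-1,1\}^{R_k}$ and $i_k\in R_k$ uniformly and independently. Lemma~\ref{lem:stages} applies with $\omega_k=(s^{(k)},i_k)$. Condition on $\omega_1,\ldots,\omega_{k-1}$. This fixes $y=z^{(\tau_{k-1})}$. With $r=n-k+1$, the size $X$ of
\[
 M=\{j\in R_k:y_j\ne s^{(k)}_j\}
\]
is binomial with parameters $r$ and $1/2$.

Now fix $s^{(k)}$ and compare two choices $i_k=j$ and $i_k=j'$ in $M$. Until one of $j,j'$ is flipped, the signatures have level at most $k$ in both runs, and the replies agree by Corollary~\ref{cor:table}. That flip ends the stage in exactly one of the two runs. Hence the choices $i_k\in M$ give distinct positive stage lengths, and
\[
 \E[\tau_k-\tau_{k-1}]\ge\frac1r\,\E\left[\frac{X(X+1)}2\right]=\frac{r+3}8.
\]
Summing over $r=1,\ldots,n$ gives $n(n+7)/16$.
\end{proof}

\subsection{A known matrix and access to magnitudes}
A table instance stores its hidden order in $A$. We now fix $A$ and put all hidden information in $b$, so that the rule may preprocess the matrix without limit. The coordinates form two classes of interchangeable elements, and each block is a pair. Its solution signs are chosen so that both members display the same sign as the other remaining coordinates of their classes. A counting identity shows that every signature is incorrect on both members of many possible pairs.

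\begin{theorem}[One matrix for all rules]\label{thm:fixed}
Let $n=2N\ge8$, let $a\ge40n$ and $p\ge1$ be integers, and let $J$ be the $N\times N$ all-ones matrix. Set
\begin{equation}\label{eq:fixed}
 A=aI+\begin{pmatrix}J&-2J\\-2J&J\end{pmatrix}.
\end{equation}
Consider any randomized sign-only rule that in addition knows $A$ and may use pricings with accuracy $2^{-p}$. There are a rational $b$, whose entries have $\mathcal O(n(p+\log a))$ bits, and replies of this accuracy for which
\[
 \E[\text{number of flips}+\text{number of pricings}]\ge\frac{(n-6)^2}{768}.
\]
This holds for every prescribed initial signature and for natural initialization.
\end{theorem}

\begin{proof}
\emph{The distribution.} The classes are $I_1=[N]$ and $I_2=[n]\setminus I_1$. A pair has type $c\in\{1,2\}$ if it lies in $I_c$, and type $0$ if it meets both classes. Draw an ordered partition $P_1,\ldots,P_N$ of $[n]$ into pairs uniformly at random. Set $\sigma=1$ on blocks of types $1$ and $2$, and $\sigma=-1$ on blocks of type $0$. For $B=A-aI$ and a pair $P$, we have the following values.
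\begin{equation}\label{eq:types}
\begin{array}{c|ccc}
 \text{type of }P& B\one_P\text{ on }I_1& B\one_P\text{ on }I_2&\sigma\text{ on }P\\ \hline
 1&2&-4&1\\
 2&-4&2&1\\
 0&-1&-1&-1
\end{array}
\end{equation}
Since $B$ also has no zero entry, \eqref{eq:nonzero} holds. Use the graded instance with $\delta=2^{-p}/(4a^2)$, and answer each pricing by $\widehat x_j(z)$. This has the required accuracy by \eqref{eq:relative}. By \eqref{eq:xhat} and Lemma~\ref{lem:graded}, Lemma~\ref{lem:stages} applies with $\omega_k=P_k$ under either kind of initialization.

Fix $k\ge2$ and condition on $P_1,\ldots,P_{k-1}$. Then $y=z^{(\tau_{k-1})}$ is fixed, and $P_k$ is a uniform pair in $R_k$. Call a pair $P\subseteq R_k$ \emph{active} if $y$ would be incorrect on both its members when $P_k=P$. This means that $P$ has type $1$ or $2$ and $y=-1$ on $P$, or that it has type $0$ and $y=1$ on $P$.

\emph{Active pairs of one type give the same replies.} Let $P,P'$ be active pairs of the same type, and let $z$ agree with $y$ on $P\cup P'$. We claim that the choices $P_k=P$ and $P_k=P'$ give the same vector $\sgn(x(z))$, and the same value $\widehat x_j(z)$ for every $j\notin P\cup P'$.

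If $z$ has level below $k$, the replies do not depend on $P_k$. Otherwise $z$ has level $k$ and $W(z)=P_k$ under both choices. By \eqref{eq:types}, $\sigma$ agrees with $\sgn(B\one_{P_k})$ on $P_k$. Hence \eqref{eq:signs} gives
\[
 \sgn(x_j(z))=\sgn\big((B\one_{P_k})_j\big)\qquad\text{for all }j\in R_k,
\]
which depends only on the type. The signs outside $R_k$ are already fixed. For the values, take a permutation of $P\cup P'$ that preserves the classes and maps $P$ to $P'$, and extend it by the identity. Since $z$ is constant on $P\cup P'$, the permutation matrix commutes with $A-Z$ and therefore with $H(z)$. It fixes $j$, so $(H(z)\one_P)_j=(H(z)\one_{P'})_j$. The claim follows from \eqref{eq:xhat}.

\emph{Each operation excludes one coordinate.} For every type $c$ and every $t\ge0$, there is a set $T_c$ of at most $t$ coordinates with the following property. All active pairs of type $c$ that avoid $T_c$ produce the same $t$ operations after time $\tau_{k-1}$, with the same replies, and these operations involve only coordinates of $T_c$.

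For $t=0$, take $T_c=\varnothing$ and apply the claim at $y$. For the inductive step, keep $T_c$ if no such pair remains. Otherwise the next operation is common to all remaining pairs, and we add its coordinate to $T_c$. The pairs that still avoid $T_c$ receive the same reply. This follows from the claim, except for a pricing at a signature visited before time $\tau_{k-1}$. Such a signature has level below $k$, so that reply does not depend on $P_k$ either.

If $P_k$ is active, has type $c$ and avoids $T_c$, then neither member is flipped in these $t$ operations. Thus $\tau_k-\tau_{k-1}>t$.

\emph{Counting the remaining pairs.} Put $h=N-2(k-1)-2t$ and suppose that $h\ge2$. For $c=1,2$, choose $h$ elements of $(I_c\cap R_k)\setminus(T_c\cup T_0)$, and let $\nu_c$ of them have $y_j=-1$. The number of active pairs among the $2h$ chosen elements is
\[
 \binom{\nu_1}2+\binom{\nu_2}2+(h-\nu_1)(h-\nu_2)=\binom h2+\frac{e(e-1)}2\ge\binom h2,
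\]
where $e=\nu_1+\nu_2-h$ is an integer. Each of these pairs avoids the set $T_c$ of its own type. Therefore
\[
 \Pr(\tau_k-\tau_{k-1}>t)\ge\binom{N-2(k-1)-2t}2\Big/\binom n2,
\]
where $\binom gl$ is read as zero for $g<l$.

By monotonicity, $\sum_{t\ge0}\binom{g-2t}l\ge\frac12\sum_{i\le g}\binom il=\frac12\binom{g+1}{l+1}$. Apply this first to the sum over $t$ and then to the sum over $k\ge2$. We obtain
\[
 \E[\tau_N]\ge\frac14\binom N4\Big/\binom{2N}2=\frac{(N-1)(N-2)(N-3)}{96(2N-1)}\ge\frac{(N-3)^2}{192}=\frac{(n-6)^2}{768}.\qedhere
\]
\end{proof}

Without pricings, a rule with batch limit $m$ thus needs at least $(n-6)^2/(768m)$ expected updates. The order $n^2/m$ proved in \cite{cx} for randomized $m$-flipping is therefore optimal among sign-only rules for every $m\in[n]$, even if $A$ is known.

\begin{remark}[Role of the accuracy]
The matrix \eqref{eq:fixed} does not depend on $p$. Some restriction on accuracy is necessary, since $n$ exact entries of one candidate determine $b=(A-Z)x(z)$. Because $A$ is known, the polarity vector of \cite{cx} is available for free, and each steepest score is a known multiple of one candidate entry. The theorem therefore also covers rules that sample approximate Gauss--Southwell or steepest scores, or keep them in candidate lists.
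\end{remark}

\section{Inspections with unrestricted flips}\label{sec:insp}
The previous bounds charge for flips and give the signs for free. We now reverse these costs. An \emph{inspection} names an arbitrary signature $z$ and an index $j$, and learns whether $j\in\cV_z$. Under $\rho(|A^{-1}|)<1/2$, cyclic scanning finds a compatible signature with $n^2$ inspections \cite{cx}. This order is optimal.

\begin{theorem}[Inspection bound]\label{thm:insp}
Let $A=aI+\one\one^T$ with an integer $a\ge40n$. Consider a randomized algorithm that knows $A$, accesses $b$ only through at most $Q$ inspections, and outputs a signature. There is a rational $b$, whose entries have $\mathcal O(n\log a)$ bits, for which the output is compatible with probability at most
\[
 \exp\left(\frac{8Q}n-\frac{3n}{10}\right).
\]
For $Q\le n^2/32$, this is at most $e^{-n/20}$.
\end{theorem}

\begin{proof}
Draw an ordering $i_1,\ldots,i_n$ and a signature $\sigma$ uniformly and independently. Use the graded instance with $P_k=\{i_k\}$ and $\delta=1/(4a^2)$. By averaging, it suffices to treat a deterministic algorithm. Since $B=\one\one^T$, Lemma~\ref{lem:graded} gives
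\begin{equation}\label{eq:negative}
 x_{i_k}(z)<0\quad\Longleftrightarrow\quad\sigma_{i_k}=-1\ \text{ and }\ z_{i_l}=\sigma_{i_l}\text{ for all }l<k.
\end{equation}
An inspection of $i_k$ has \emph{position} $k$. Call it a \emph{record} if it finds a negative entry and its position exceeds those of all earlier records. Let $\mathcal G_k$ denote the data $i_1,\ldots,i_k,\sigma_{i_1},\ldots,\sigma_{i_k}$.

Fix $h\ge0$, times $1\le t_1<\cdots<t_h\le Q$, and positions $0=k_0<k_1<\cdots<k_h\le n$. Let $\mathcal E$ be the event that the output is $\sigma$ and that the records occur exactly at the times $t_l$, with positions $k_l$.

On $\mathcal E$, the reply to a nonrecord inspection made after exactly $l$ records is determined by $\mathcal G_{k_l}$. Indeed, if its index is among $i_1,\ldots,i_{k_l}$, then \eqref{eq:negative} gives the sign. Otherwise the sign is positive, since a negative sign would be a record. All records find negative signs. Simulating the algorithm with these replies defines a pair $(z^l,j^l)$ as a function of $\mathcal G_{k_{l-1}}$, and a signature $\bar z$ as a function of $\mathcal G_{k_h}$. On $\mathcal E$, they are the inspection at time $t_l$ and the output.

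Consequently, $\mathcal E$ implies $\sigma=\bar z$ and, for $1\le l\le h$, the event
\[
 \mathcal E_l=\big\{i_{k_l}=j^l,\ \ \sigma_{i_{k_l}}=-1,\ \ \sigma_{i_k}=z^l_{i_k}\text{ for }k_{l-1}<k<k_l\big\}.
\]
The event $\mathcal E_l$ is determined by $\mathcal G_{k_l}$, and
\[
 \Pr(\mathcal E_l\mid\mathcal G_{k_{l-1}})\le\frac{2^{-(k_l-k_{l-1})}}{n-k_{l-1}}\le\frac{2^{-(k_l-k_{l-1})}}{n-k_l+1},
 \qquad \Pr(\sigma=\bar z\mid\mathcal G_{k_h})\le2^{-(n-k_h)}.
\]
Hence $\Pr(\mathcal E)\le2^{-n}\prod_{l=1}^h(n-k_l+1)^{-1}$.

For any $\mu>0$, the number of choices of the times is $\binom Qh\le Q^h/h!\le\mu^he^{Q/\mu}$. Summing over $h$ and over all sets of positions gives
\[
 \Pr(\text{the output is }\sigma)\le2^{-n}e^{Q/\mu}\prod_{r=1}^n\left(1+\frac\mu r\right).
\]
Take $\mu=n/8$. The logarithm of the product is at most
\[
 \int_0^n\log\left(1+\frac\mu s\right)ds=n\left(\log\frac98+\frac{\log9}8\right)<0.393\,n.
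\]
Since $\log2>0.693$, the stated bound follows.
\end{proof}

\section{Comparison, pivoting methods, and scope}\label{sec:scope}

\subsection{Comparison of lower and upper bounds}
Table~\ref{tab:bounds} lists the worst-case bounds on the class $\rho(|A^{-1}|)<1/2$. Each lower bound already holds on the subclass \eqref{eq:matrix}, for every admissible $a$. Thus symmetry, positive definiteness, a smaller inverse norm and better conditioning do not remove it.

\begin{table}[ht]
\centering\small
\caption{Bounds for rules that observe signs. Rows five and six assume even $n\ge8$. The last row assumes $n\ge14$ and success probability at least $1/2$.}\label{tab:bounds}
\begin{tabular}{@{}llll@{}}
\toprule
Rules & Cost & Lower bound & Upper bound\\
\midrule
Deterministic & flips & $n(n+1)/2$ & $n(n+1)/2$ \cite{cx}\\
Deterministic, natural start & flips & $n(n-1)/2$ & $n(n-1)/2$\\
Deterministic, batch limit $m$ & updates & $T(n,m)$ & $T(n,m)$\\
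Randomized & expected flips & $n(n+7)/16$ & $n(n+3)/4$\\
Randomized, $A$ known, limit $m$ & expected updates & $(n-6)^2/(768m)$ & $\mathcal O(n^2/m)$ \cite{cx}\\
Randomized, $A$ known, pricing & expected operations & $(n-6)^2/768$ & $n(n+3)/4$\\
Randomized, $A$ known, free flips & inspections & $n^2/32$ & $n^2$ \cite{cx}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consequences for pivoting methods}
The standard correspondence between AVEs and LCPs \cite{mame}, together with the potential of \cite{cx}, transfers Theorem~\ref{thm:fixed} to a fixed LCP matrix and a fixed polytope.

\begin{corollary}[A fixed LCP matrix and a fixed cube]\label{cor:pivot}
Let $n\ge8$ be even and let $A$ be given by \eqref{eq:fixed}. In each of the following settings, every randomized pivot rule needs at least $(n-6)^2/768$ expected pivots in the worst case, from any prescribed starting basis.
\begin{itemize}
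\item[(i)] Simple principal pivoting for the LCP with the known positive definite matrix $I+2(A-I)^{-1}$ and a hidden right-hand side, where the rule learns only which basic variables are negative.
\item[(ii)] The simplex method on the known combinatorial cube $\{y\in\R^n:|Ay|\le\one+y\}$ with a hidden linear objective, where the rule learns only which incident edges are improving.
\end{itemize}
\end{corollary}

\begin{proof}
Write $x=w-v$ with $w,v\ge0$ and $w^Tv=0$. Then \eqref{eq:ave} becomes
\[
 w=\big(I+2(A-I)^{-1}\big)v+(A-I)^{-1}b.
\]
Let $w_i$ be basic when $z_i=1$, and let $v_i$ be basic otherwise. The basic values are $z_ix_i(z)$ and a pivot is a flip. This proves (i).

Every point of the polytope in (ii) satisfies $(a-2n)\|y\|_\infty\le1+\|y\|_\infty$, so $\one+y>0$. The two inequalities in one row are therefore never tight together. Each vertex thus solves $Ay=Z(\one+y)$ for exactly one signature, which gives $y=y(z):=H(z)z$. Conversely, each $y(z)$ is feasible because $\|y(z)\|_\infty\le1/37$. Hence the polytope is a combinatorial cube and its edges are flips. For two signatures, $b=(A-Z)x(z)$ and the symmetry of $A$ give the transition identity of \cite{cx},
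\[
 b^T\big(y(z')-y(z)\big)=\sum_{i=1}^n(z'_i-z_i)\,x_i(z)\,\big(1+y_i(z')\big).
\]
So flipping coordinate $i$ increases $b^Ty$ exactly when $i\in\cV_z$. This proves (ii).
\end{proof}

\subsection{Scope and open questions}
The bounds concern rules with the stated access to the data. They are not bounds on the arithmetic cost of solving \eqref{eq:ave}, and they do not apply to elimination-guided selection, which reads $A$ and $b$. The solutions have exponentially graded entries of polynomial encoding length. We make no claim about randomly perturbed right-hand sides.

Three questions remain open. The optimal leading coefficient for randomized sign-only rules lies in $[1/16,1/4]$, and we have not determined it. We do not know whether $\Omega(n^2)$ operations are necessary when pricing is exact but $A$ is hidden. Finally, our matrices are dense, and the sign-only complexity for tridiagonal $A$ may be smaller.

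\section{Conclusion}\label{sec:conclusion}
Under $\rho(|A^{-1}|)<1/2$, cyclic scanning attains the exact worst-case optimum among deterministic sign-only single-flip rules. Randomization and knowledge of the matrix can improve only the constant, and the orders $n^2/m$ for batch updates and $n^2$ for inspections are optimal as well. The gap between these bounds and the linear greedy bounds is therefore due to the information that the rules use. Even for one fixed, nearly scalar matrix, a rule that evaluates candidate entries to finite relative accuracy can make $o(n^2)$ flips only by evaluating $\Omega(n^2)$ of them in the worst case.

\end{document}
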